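# Lower bounds for nonconvex constrained composition optimization with nonsingularity along the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic nested primal-dual (STEP) method of Jin and Wang finds an $\epsilon$-stationary point of a nonconvex constrained composition problem with $\mathcal O(\epsilon^{-3})$ iterations and $\mathcal O(\epsilon^{-5})$ samples from a feasible start. It requires a nonsingularity condition only along its own iterates. We show how far these bounds can be improved under that hypothesis. Our lower bounds hold in high dimension, for all randomized algorithms making at most $\exp(1/(256\epsilon))$ evaluations of the inner function and of the constraints. First, the inner function must be evaluated at $\Omega(\epsilon^{-3})$ points, even without noise. Second, if nonsingularity may fail on an event of arbitrarily small positive probability, the guarantee of STEP survives and $\Omega(\epsilon^{-5})$ samples are necessary. Third, this event cannot be dispensed with. If nonsingularity holds almost surely and the sampled functions are continuously differentiable, a variant of STEP that fills its batches with repeated samples needs only $\mathcal O(\epsilon^{-3})$ iterations and $\mathcal O(\epsilon^{-4})$ samples on average, from any starting point.

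**Keywords:** Composition, nonconvex constraints, lower bounds, nonsingularity condition, iteration complexity, sample complexity

**Mathematics Subject Classification 2020:** 90C60, 90C30, 90C15, 65K05

## 1 Introduction

We study the oracle complexity of the problem

$$\min_{x\in X}\ \Gamma(x)+\Lambda(x)\quad\text{s.t.}\quad g_i(x)\le0,\ i=1,\dots,m,\qquad \Gamma:=f\circ h. \tag{1.1}$$

The set $X\subseteq\mathbb R^n$ is closed and convex, and $\Lambda:\mathbb R^n\to\mathbb R$ is convex. The smooth functions $f=\mathbb E[F(\cdot;\xi)]$ and $h=\mathbb E[H(\cdot;\phi)]$ are accessed through samples. The smooth, possibly nonconvex functions $g_i$ are evaluated exactly.

Jin and Wang [9] solve (1.1) by the STEP method. To bring stationarity, feasibility and complementary slackness below $\epsilon$, it takes $\mathcal O(\epsilon^{-4})$ iterations and $\mathcal O(\epsilon^{-6})$ samples in general. From a feasible start these orders become $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-5})$. In place of a constraint qualification they use the nonsingularity condition (NSC)

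$$\nu\|[g(x)]_+\|\le \mathbf d\big(\nabla g(x)^T[g(x)]_++\mathcal N_X(x),\mathbf 0\big), \tag{1.2}$$

which is imposed only at the iterates of STEP. Conditions of this type go back to Sahin et al. [12]. Lin, Ma and Xu [10] obtain $\tilde{\mathcal O}(\epsilon^{-3})$ steps under such a condition in the deterministic setting.

Neighbouring results suggest that the exponents in [9] are too large. Without functional constraints, $\mathcal O(\epsilon^{-4})$ samples suffice for composition problems [7]. For single-level problems with equality constraints, stochastic SQP reaches the same order, up to logarithms, under a strong LICQ [4]. Liu et al. [11] obtain $\mathcal O(\epsilon^{-2})$ iterations and, with variance reduction, $\mathcal O(\epsilon^{-3})$ stochastic gradients when their iterates stay in a region of regularity. The standard lower bounds come from unconstrained problems: $\Omega(\epsilon^{-2})$ evaluations [3] and $\Omega(\epsilon^{-4})$ samples [2], the latter dropping to $\Omega(\epsilon^{-3})$ under mean-square smoothness. We know of no earlier lower bound matching either exponent of [9] under its hypotheses.

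### 1.1 Contributions

Since the iterates are random, a hypothesis on them can be required almost surely or with overwhelming probability. The two readings turn out to have different sample complexities. Below, $K$ is the number of iterations of STEP.

- **The order $\epsilon^{-3}$ is optimal** (Theorem 3.1). There are noise-free instances on which STEP stays strictly feasible for every $K$, yet every algorithm must evaluate $h$ at $\Omega(\epsilon^{-3})$ points. This bounds the iteration count of any method that, like STEP, samples at $\mathcal O(1)$ points per iteration.
- **The order $\epsilon^{-5}$ is optimal if NSC may fail with probability $\delta^K$**, for any $\delta\in(0,1/2]$ (Proposition 2.1 and Theorem 3.2). The hard instances have a linear outer function with bounded noise. Each sample is revealed in full, so variance reduction and sample reuse are covered.
- **If NSC holds almost surely, the sample bounds of [9] improve to $\mathcal O(\epsilon^{-4})$** in expectation, provided the sampled functions are $C^1$ (Theorem 4.1). No feasible start or feasibility phase is needed.

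| NSC along STEP | Resource | STEP, feasible start | This paper |
|---|---|---|---|
| almost surely | evaluation points | $\mathcal O(\epsilon^{-3})$ | $\Omega(\epsilon^{-3})$ |
| with probability $1-\delta^K$ | samples | $\mathcal O(\epsilon^{-5})$ | $\Omega(\epsilon^{-5})$ |
| almost surely, $C^1$ samples | samples | $\mathcal O(\epsilon^{-5})$ | $\mathcal O(\epsilon^{-4})$, any start |

Table 1: Summary of the results. The lower bounds concern algorithms with at most $\exp(1/(256\epsilon))$ evaluations of $h$ and of $g$.

The lower bounds rely on NSC being assumed only along the iterates, and say nothing about problems satisfying (1.2) on all of $X$. They also rely on complementary slackness being part of the goal. The fragility of that condition for degenerate constraints was observed by Andreani, Martínez and Svaiter [1], and exponential scales like ours appear in the barrier analysis of Hinder and Ye [8]. We use the lower bound of Carmon et al. [3] as a black box. Section 4 adapts the Moreau envelope argument of Davis and Drusvyatskiy [5] and ends with a prox-linear step as in [6].

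### 1.2 Notations and organization

Vectors carry the Euclidean norm and matrices the operator norm. We write $[\cdot]_+$ for the positive part, $\odot$ for the componentwise product, $\mathbf d$ for distance, $\mathcal N_X$ for the normal cone, and $\nabla g,\nabla h$ for Jacobians. The letters $c,C$ denote positive constants that may change from line to line.

Section 2 recalls STEP. Section 3 proves the lower bounds, Section 4 analyzes the variant with repeated samples, and Section 5 concludes.

## 2 The STEP method and its assumptions

For $x\in X$ and $z\in\mathbb R^m_+$ define the residuals

$$r_1=\mathbf d\big(\nabla\Gamma(x)+\partial\Lambda(x)+\nabla g(x)^Tz+\mathcal N_X(x),\mathbf 0\big),\qquad r_2=\|[g(x)]_+\|,\qquad r_3=\|z\odot g(x)\|.$$

**DEFINITION 2.1.** *A random point $x\in X$ is $\epsilon$-stationary if some random $z\ge\mathbf 0$ gives $\mathbb E[r_i]\le\epsilon$ for $i=1,2,3$.*

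The following collects Assumptions 3.1 and 3.3 of [9].

**Assumption 2.1.** *The function $\Gamma+\Lambda$ is bounded below on $X$. The maps $f,\nabla f,h,\nabla h,g_i,\nabla g_i$ are Lipschitz with constants $L_{f,0},L_{f,1},L_{h,0},L_{h,1},L_{g,0},L_{g,1}$. The estimates $\nabla F,H,\nabla H$ are unbiased, with variances at most $\sigma_f^2,\sigma_{h,0}^2,\sigma_{h,1}^2$.*

STEP starts from $x^0\in X$, $y^0$ and $z^0=\mathbf 0$. For $k=0,\dots,K$ it draws fresh independent samples and sets

$$y^{k+1}=(1-\eta)y^k+\frac\eta P\sum_{j=1}^PH(x^k;\phi_j), \tag{2.1}$$

$$\overline\nabla\Gamma^k=\Big[\frac1J\sum_{j=1}^J\nabla H(x^k;\phi_j')\Big]^T\Big[\frac1J\sum_{j=1}^J\nabla F(y^{k+1};\xi_j)\Big], \tag{2.2}$$

$$x^{k+1}=\operatorname*{argmin}_{x\in X}\Big\{\big\langle\overline\nabla\Gamma^k+\nabla g(x^k)^T[\beta g(x^k)+z^k]_+,\,x\big\rangle+\Lambda(x)+\frac{\|x-x^k\|^2}{2\alpha}\Big\}, \tag{2.3}$$

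$$z^{k+1}=z^k+\frac\rho K\max\big(-z^k/\beta,\ g(x^{k+1})\big). \tag{2.4}$$

Here $P=\lceil\beta\rceil$, $J=\lceil\beta^2\rceil$, and $\rho>0$ is a constant with $\rho/K\le\beta$, so that $z^k\ge\mathbf 0$. The *long schedule* [9, Theorem 3.1] has $\beta=K^{1/4}$. The *short schedule* [9, Corollary 3.2], intended for feasible starts, has $\beta=K^{1/3}$.

**Assumption 2.2** ([9, Assumption 3.2]). *Almost surely, every iterate satisfies $[g_i(x^k)]_+\le G$ for all $i$, and all subgradients of $\Lambda$ at $x^k$ have norm at most $G_\Lambda$.*

Put $L_f=L_{h,0}L_{f,1}$, and let $L_\Gamma=L_{h,0}^2L_{f,1}+L_{f,0}L_{h,1}$, a Lipschitz constant of $\nabla\Gamma$. Put also $L_\beta=\beta m(L_{g,0}^2+GL_{g,1})+2mG\rho L_{g,1}$. The step sizes of [9] have the following properties, which are all that we use:

$$\eta=\theta\alpha\le1\ \text{ with }\ \theta:=2\max(L_f^2,8L_{h,0}^2),\qquad \alpha(L_\Gamma+L_\beta)\le\tfrac12,\qquad c\le\alpha\beta\le C. \tag{2.5}$$

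Assumption 3.4 of [9] requires (1.2) at $x^1,\dots,x^{K+1}$. A small exceptional event does no harm.

**PROPOSITION 2.1.** *Let Assumptions 2.1 and 2.2 hold, let $x^0$ be feasible, and let $\delta\in[0,1/2]$. Suppose that, under the short schedule, (1.2) holds at $x^1,\dots,x^{K+1}$ with probability at least $1-\delta^K$. Then the output of STEP has $\mathbb E[r_i]=\mathcal O(K^{-1/3})$ for $i=1,2,3$. Hence $\mathcal O(\epsilon^{-3})$ iterations and $\mathcal O(\epsilon^{-5})$ samples suffice.*

*Proof.* Corollary 3.2 of [9] gives $\mathbb E[r_1^2]=\mathcal O(K^{-2/3})$ without NSC. The proof of [9, Theorem 3.3] shows that $r_2^2\le C\beta^{-2}(1+r_1^2)$ at every iterate satisfying (1.2). On the exceptional event $r_2^2\le mG^2$, so $\mathbb E[r_2^2]=\mathcal O(K^{-2/3})$. The proof of [9, Theorem 3.5] gives $r_3\le C(\beta^{-1}+r_2+\beta r_2^2)$ without NSC, which bounds $\mathbb E[r_3]$. □

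## 3 Lower bounds

Let $L\ge1$ be a sufficiently large numerical constant. For $\delta\in[0,1/2]$, let $\mathcal P_\delta$ be the class of problems (1.1), in any dimension, with these properties:

1. $m=1$, $X=\mathbb R^n$, $\Lambda=0$, $x^0=\mathbf 0$, $y^0=h(x^0)=\mathbf 0$, and $\Gamma(x^0)-\inf\Gamma\le1$.
2. A KKT point exists, and Assumptions 2.1 and 2.2 hold with all constants equal to $L$.
3. For **every** $K\ge1$, with probability at least $1-\delta^K$, the iterates $x^0,\dots,x^{K+1}$ of the short schedule are strictly feasible.

At a feasible point (1.2) holds for every $\nu$. Thus $\mathcal P_0$ satisfies the hypotheses of [9] literally, and Proposition 2.1 applies uniformly on each $\mathcal P_\delta$. Since $L_\beta\ge\beta$, the short schedule satisfies

$$\alpha\le\tfrac12K^{-1/3},\qquad \alpha/J\le1/(2K). \tag{3.1}$$

A competing algorithm may be randomized and may compute without limit. It queries arbitrary points and receives exact values of $(h,\nabla h)$ or $(g,\nabla g)$. Each outer sample reveals the whole function $F(\cdot;\xi)$. The algorithm need not output a multiplier.

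### 3.1 Preliminaries

Our objectives decrease slowly along one coordinate $t$. A hidden ridge stops STEP while it is still feasible. An algorithm that misses the ridge must solve a much harder problem encoded in the constraint, taken from the following result.

**LEMMA 3.1** ([3, Theorem 2], for Lipschitz gradients). *There is a numerical constant $c_0\in(0,1]$ with the following property. Let $\gamma,\gamma'>0$, and consider a randomized algorithm that queries values and derivatives at fewer than $c_0\gamma/\gamma'^2$ points. Then there is a $C^\infty$ function $p$ with $1$-Lipschitz gradient and $p(\mathbf 0)-\inf p\le\gamma$ such that, with probability at least $1/2$, all queried points satisfy $\|\nabla p\|>\gamma'$.*

The dimension of $p$ is polynomial in $\gamma/\gamma'^2$. Throughout this section $\epsilon$ is below a sufficiently small numerical constant, and

$$a=32\epsilon,\qquad T=\frac1{4a},\qquad 1\le Q\le e^{T/2}=\exp\Big(\frac1{256\epsilon}\Big),\qquad \gamma=\frac{c_0}{9(Q+3)}.$$

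The integer $Q$ will be the evaluation budget. Write $x=(t,w,v)$ with $t\in\mathbb R$ and $w\in\mathbb R^d$.

**The constraint.** Fix a nondecreasing $C^2$ function $\Theta$ that is the identity on $(-\infty,1]$ and constant on $[2,\infty)$. Call a smooth function $p$ *admissible* if $\nabla p$ is $1$-Lipschitz, $p(\mathbf 0)=0$ and $p\ge-\gamma$. Set

$$g(x)=\Theta\big(\psi(t)+p(v)-2\gamma\big),\qquad \psi(t)=\gamma e^{t-T}. \tag{3.2}$$

Where the argument of $\Theta$ is at most $2$, we have $\psi\le3$ and $\|\nabla p\|^2\le2(p-\inf p)\le6$. Hence $g$ and its first two derivatives are bounded by numerical constants. Since $e^a<2$,

$$g(t,w,\mathbf 0)<0\quad\text{whenever }t\le T+a. \tag{3.3}$$

**The objective.** For $\tau>0$ let

$$W_\tau(s)=\int_0^{|s|}[\min(s',\tau-s')]_+\,ds'.$$

Then $W_\tau'$ is odd and $1$-Lipschitz, $|W_\tau'|\le\tau/2$, and $0\le W_\tau\le\tau^2/4$. Define $\Gamma_0$ by $\Gamma_0(0)=0$ and $\Gamma_0'(t)=-\min(a,[2T+a-t]_+)$. Its slope is $-a$ for $t\le2T$, and $\inf\Gamma_0=-(1+a^2)/2$.

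Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Given a hidden vector $u\in\{\pm d^{-1/2}\}^d$ and a radius $R\ge a$, our objectives have the form

$$\Gamma(x)=\Gamma_0(t)+W_{2a}([t-T]_+)\,\chi\Big(\frac{\|w-Ru\|}R\Big)+E_u(t,w),\qquad |\partial_tE_u|\le\frac a2. \tag{3.4}$$

The term $E_u$ is chosen later. We call the middle term the *ridge*. Its gradient is bounded by $Ca$ and is Lipschitz with constant $C(1+a/R)^2\le4C$. The ridge and its gradient vanish if $t\le T$, and also if $w$ lies outside $B_u:=\{w:\|w-Ru\|<R/2\}$. Every point of $B_u$ makes an angle below $\pi/6$ with $u$, so

$$w\in B_u\ \Longrightarrow\ \langle w,u\rangle\ge\tfrac{\sqrt3}2\|w\|>0. \tag{3.5}$$

**LEMMA 3.2.** *If $w\notin B_u$ and $\|\nabla p(v)\|\ge3\gamma$, then $2r_1+r_2+r_3\ge a/2$ for every $z\ge0$.*

*Proof.* Let $s=\psi(t)+p(v)-2\gamma\ge\psi(t)-3\gamma$. If $s\ge a$, then $r_2\ge a$. This case includes all $t>2T$, because $\psi(2T)\ge c_0e^{T/2}/36\ge1\ge a+3\gamma$.

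Otherwise $\Theta$ is the identity near $s$, and $\partial_t\Gamma(x)\le-a/2$. The $t$-component and the $v$-component of $\nabla\Gamma+z\nabla g$ give

$$r_1\ge a/2-z\psi(t),\qquad r_1\ge3\gamma z.$$

Moreover $r_3\ge zs\ge z\psi(t)-3\gamma z$. Adding the three inequalities proves the claim. □

**LEMMA 3.3.** *Suppose that the oracles for $f$ and $h$ do not depend on $p$, and that an algorithm evaluates $g$ at most $Q$ times. Suppose also that, for every admissible $p$ and uniformly random $u$, its output has $w\in B_u$ with probability at most $3/16$. Then for some $u$ and some admissible $p$ its output is not $\epsilon$-stationary.*

*Proof.* Consider the following procedure with access to a function $p$. It queries $p(\mathbf 0)$ and subtracts this constant, draws $u$, and simulates the algorithm. Finally it queries $p$ at the $v$-component of the output. It makes at most $Q+2<c_0\gamma/(3\gamma)^2$ queries.

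By Lemma 3.1, for some admissible $p$ the output has $\|\nabla p(v)\|>3\gamma$ with probability at least $1/2$. Lemma 3.2 therefore applies with probability at least $5/16$. Hence, for some $u$ and every choice of multiplier, $\mathbb E[2r_1+r_2+r_3]\ge5a/32=5\epsilon$. An $\epsilon$-stationary output would give at most $4\epsilon$. □

**LEMMA 3.4.** *Suppose that the $t$- and $v$-components of $\overline\nabla\Gamma^k$ equal those of $\nabla\Gamma(x^k)$. If the recursion*

$$x^{k+1}=x^k-\alpha\overline\nabla\Gamma^k,\qquad x^0=\mathbf 0, \tag{3.6}$$

*has $t^k\le T+a$ for all $k\le K+1$, then STEP coincides with it and is strictly feasible. Under the short schedule this always happens when $K\le K_0:=(4a)^{-3}$.*

*Proof.* In (3.6) we have $v^k=\mathbf 0$, so $g(x^k)<0$ by (3.3). By induction, (2.4) gives $z^k=0$ and (2.3) reduces to (3.6). For $K\le K_0$, the bound $\partial_t\Gamma\ge-2a$ and (3.1) give $t^k\le2a(K+1)\alpha\le2aK^{2/3}\le T$. □

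### 3.2 Iteration and sample complexities

In the first construction, each coordinate of $u$ is stored in its own short interval of the $t$-axis. STEP visits all these intervals.

**THEOREM 3.1. (Iteration complexity)** *There are numerical constants $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. If an algorithm evaluates $h$ at no more than $c\epsilon^{-3}$ points and $g$ at no more than $Q\le\exp(1/(256\epsilon))$ points, then its output fails to be $\epsilon$-stationary on some noise-free problem in $\mathcal P_0$.*

*Proof.* Let $d=\lfloor1/(96a^3)\rfloor$, $R=a$, $\tau=a/\sqrt d$ and $\sigma_j=\sqrt d\,u_j\in\{\pm1\}$. The cells $I_j=[12a^2(j-1),12a^2j)$, $j=1,\dots,d$, lie in $[0,T/2]$. Fix a $C^2$ function $\kappa:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Put $\kappa_j(t)=\kappa(t/(12a^2)-j+1)$ and

$$E_u(t,w)=-\sum_{j=1}^d\big[W_\tau(w_j)+a^4\sigma_j\kappa_j(t)\sin w_j\big].$$

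Take $F(y;\xi)=f(y)=y$ and $H=h=\Gamma$.

For each $t$ at most one $\kappa_j$ is active. Hence $|\partial_tE_u|\le Ca^2\le a/2$ and $|E_u|\le a^2$, and $\nabla E_u$ is bounded and Lipschitz with numerical constants. The point $(T+a,Ru,\mathbf 0)$ is a KKT point with $z=0$. So properties 1 and 2 of $\mathcal P_0$ hold.

*STEP stays feasible.* By Lemma 3.4 it suffices to study (3.6) for $K>K_0$, in which case $\alpha<2a$. While $t^k\le T$ the ridge is inactive, and $t$ increases by between $a\alpha/2$ and $3a\alpha/2$ per step. The quantity $s_j=\sigma_jw_j$ starts at $0$ and obeys

$$s_j^{k+1}=s_j^k+\alpha W_\tau'(s_j^k)+\alpha a^4\kappa_j(t^k)\cos s_j^k. \tag{3.7}$$

The cell $I_j$ contains at most $24a/\alpha+1\le26a/\alpha$ of the $t^k$. The map $s\mapsto s+\alpha W'_\tau(s)$ preserves $[0,\tau]$ and fixes larger numbers. By induction, $s_j^k$ is nondecreasing in $k$ and

$$0\le s_j^k\le\tau+26a^5\le5\tau/4,$$

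where we used $\tau\ge a^{5/2}$. In particular $\cos s_j^k\ge1/2$. At least $\lfloor4a/\alpha\rfloor\ge2a/\alpha$ iterates have $\kappa_j(t^k)=1$. Therefore $s_j^k\ge a^5$ for all $j$ once $t^k\ge T/2$.

From then on the last term of (3.7) vanishes. Each step multiplies $s_j$ by $1+\alpha$ while $s_j\le\tau/2$, and multiplies $\tau-s_j$ by $1-\alpha$ while $\tau/2\le s_j\le\tau$. After $C\alpha^{-1}\log(1/a)$ steps we thus have $s_j\ge3\tau/4$. The interval $[T/2,T]$ contains at least $\lfloor1/(12a^2\alpha)\rfloor$ of the $t^k$, which is more than enough.

Consequently $\|w^k-Ru\|\le R/4$ when $t^k$ first exceeds $T$, and at that moment $t^k\le T+a$. In this region the ridge does not affect $w$, so each $s_j$ remains in $[3\tau/4,5\tau/4]$. The first coordinate obeys

$$t^{k+1}=t^k+\alpha(T+a-t^k), \tag{3.8}$$

and stays in $(T,T+a]$. The problem therefore belongs to $\mathcal P_0$.

*The ridge is hard to find.* Fix $p$, draw $u$ uniformly, and let the algorithm evaluate $h$ at no more than $d/4$ points. Run it with the ridge deleted from $h$, and tell it $\sigma_j$ whenever it queries $h$ at a point with $t\in I_j$. The answers then depend on $u$ only through the revealed signs. This run agrees with the true one until a query to $h$ has $w\in B_u$.

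Condition on the history when a query or the output $(t,w,v)$ is chosen. The revealed coordinates contribute at most $\|w\|/2$ to $\langle w,u\rangle$, and the other signs are independent and uniform. By (3.5), $w\in B_u$ requires the other coordinates to contribute more than $\|w\|/3$. Hoeffding's inequality bounds this probability by $e^{-d/18}$.

The true output therefore has $w\in B_u$ with probability at most $(d/4+1)e^{-d/18}\le3/16$. Since $d/4\ge c\epsilon^{-3}$, Lemma 3.3 completes the proof. □

In the second construction, $u$ is the direction of a drift of size about $\epsilon^{5/2}$. Averaging over its whole run lets STEP follow this drift.

**THEOREM 3.2. (Sample complexity)** *There are numerical constants $c,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and every $\delta\in(0,1/2]$. Suppose that an algorithm draws at most $c\epsilon^{-5}$ outer samples in expectation, and evaluates each of $h$ and $g$ at no more than $Q\le\exp(1/(256\epsilon))$ points. Then its output fails to be $\epsilon$-stationary on some problem in $\mathcal P_\delta$. In that problem $H$ is deterministic, $F(\cdot;\xi)$ is linear, and $\|\nabla F\|=\sqrt2$.*

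*Proof.* Let

$$d=\lceil a^{-3}\log(2/\delta)\rceil,\qquad R=32\sqrt a,\qquad \mu=12a^2,\qquad b=\mu R=384a^{5/2}.$$

Let $\xi\in\{\pm d^{-1/2}\}^d$ have independent coordinates and mean $bu$. Define $A(w)=\|w\|^2/2$ for $\|w\|\le2R$, and $A(w)=2R\|w\|-2R^2$ otherwise. In (3.4) take

$$E_u(t,w)=\mu A(w)-b\langle u,w\rangle .$$

We write $\Gamma$ as a composition by setting

$$H(x;\phi)=h(x)=\big(\Gamma(x)+b\langle u,w\rangle,\ w\big),\qquad F\big((y_0,y');\xi\big)=y_0-\langle\xi,y'\rangle .$$

Thus $h$ depends on $u$ only through the ridge. We have $E_u\ge-\mu R^2/2\ge-1/4$, and all Lipschitz constants and variances are numerical. Again $(T+a,Ru,\mathbf 0)$ is a KKT point, so properties 1 and 2 hold.

*STEP stays feasible.* By Lemma 3.4 we may assume $K>K_0$, that is, $a^3K>1/64$. Let $\bar\xi^k$ be the mean of the $k$th outer batch. Define $\hat w^0=\mathbf 0$ and $\hat w^{k+1}=(1-\alpha\mu)\hat w^k+\alpha\bar\xi^k$. Then

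$$\hat w^k=\big(1-(1-\alpha\mu)^k\big)Ru+\zeta^k,\qquad \zeta^k=\alpha\sum_{j<k}(1-\alpha\mu)^{k-1-j}(\bar\xi^j-bu).$$

The coordinates of $\zeta^k$ are independent. By Hoeffding's lemma and (3.1), each is sub-Gaussian with variance proxy

$$\frac\alpha{J\mu d}\le s^2:=\frac1{24a^2Kd}.$$

With $Z$ an independent standard normal variable, this gives

$$\mathbb E\,e^{(\zeta_i^k)^2/(4s^2)}=\mathbb E\,e^{Z\zeta_i^k/(\sqrt2s)}\le\mathbb E\,e^{Z^2/4}=\sqrt2 .$$

By Markov's inequality,

$$\mathbb P\big(\|\zeta^k\|>R/8\big)\le2^{d/2}e^{-96da^3K}\le e^{-64da^3K}\le(\delta/2)^K .$$

Since $K+1\le2^K$, with probability at least $1-\delta^K$ we have $\|\zeta^k\|\le R/8$ for all $k\le K+1$.

On this event we show by induction that (3.6) has $w^k=\hat w^k$ and $t^k\le\min(k\alpha a,T+a)$. Note that $\|\hat w^k\|<2R$, so $\nabla A(\hat w^k)=\hat w^k$. If $t^k\le T$, the ridge is inactive and the claim passes to $k+1$. If $t^k>T$, then $k\alpha\mu>T\mu/a=3$, so

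$$\|w^k-Ru\|\le(e^{-3}+1/8)R<R/4.$$

The ridge then does not affect $w$, and $t$ obeys (3.8), so the claim again passes to $k+1$. The problem therefore belongs to $\mathcal P_\delta$.

*The ridge is hard to find.* Fix $p$, let $N=\lfloor1/(8b^2)\rfloor$, and draw $\xi_1,\dots,\xi_N$ in advance. Run the algorithm with the ridge deleted from $h$, and stop it if it requests more than $N$ samples. This run depends on $u$ only through the samples. Let $\mathcal A_u$ be the event that a query to $h$ or the output has $w\in B_u$.

Write $\mathbb P_u$ for the law of this run, and $\mathbb P_0$ for its law when the samples are uniform on $\{\pm d^{-1/2}\}^d$. Under $\mathbb P_0$ the run does not depend on $u$. By (3.5) and Hoeffding's inequality, the average of $\mathbb P_0(\mathcal A_u)$ over $u$ is at most $(Q+1)e^{-3d/8}$.

The likelihood ratio of $\mathbb P_u$ to $\mathbb P_0$ is $\prod_{j\le N}\prod_{i\le d}(1+bd\,u_i\xi_{j,i})$. Its second moment under $\mathbb P_0$ equals $(1+b^2)^{dN}\le e^{d/8}$. The inequalities of Cauchy–Schwarz and Jensen yield

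$$2^{-d}\sum_u\mathbb P_u(\mathcal A_u)\le e^{d/16}\big((Q+1)e^{-3d/8}\big)^{1/2}=\sqrt{Q+1}\,e^{-d/8}\le\frac18 .$$

Suppose now that the true run draws at most $1/(128b^2)=c\epsilon^{-5}$ samples in expectation. Then it draws more than $N$ with probability at most $1/16$. Until it does so or queries $h$ with $w\in B_u$, it agrees with the modified run. Its output therefore has $w\in B_u$ with probability at most $3/16$, and Lemma 3.3 applies. □

**Remark 3.1.** Neither construction is tuned to a particular $K$: one instance serves all horizons. Its dimension is polynomial in $Q$, $1/\epsilon$ and, in Theorem 3.2, $\log(1/\delta)$. Since $\partial_tg>0$ on the feasible set, LICQ holds at every feasible point, though without a uniform constant.

## 4 Thinned STEP

We now show that Theorem 3.2 needs $\delta>0$. A property that holds almost surely must also cover very unlikely batches, such as those made of a few samples repeated many times. These batches are cheap to produce.

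Fix either schedule. Constants in this section may depend on those in Assumptions 2.1 and 2.2, on $m,\nu,\rho$, on the initial objective gap, and on $\|y^0-h(x^0)\|$. They do not depend on $\beta$, which is assumed sufficiently large. The constants $M$ and $\lambda$ are chosen in the proofs of Lemmas 4.2 and 4.3. Put $B=L_{f,0}L_{h,0}+1$, $K'=\lfloor\beta^3\rfloor\le K$, and

$$\pi(s)=\sum_{i=1}^m\max_{0\le z_i\le M}\Big(z_is_i-\frac{z_i^2}{2\beta}\Big),\qquad\text{so that}\qquad\partial_i\pi(s)=\min(M,\beta[s_i]_+).$$

**Algorithm 4.1** Thinned STEP

1. For $k=0,\dots,K'-1$:
   - Compute $y^{k+1}$ by (2.1).
   - Draw $P$ samples of $\phi$ and $P$ samples of $\xi$. Repeat them cyclically to fill the two batches of size $J$ in (2.2). Redraw until $\|\overline\nabla\Gamma^k\|\le B$.
   - Compute $x^{k+1}$ and $z^{k+1}$ by (2.3) and (2.4).
2. Choose $\hat k$ uniformly from $\{\lfloor K'/2\rfloor,\dots,K'-1\}$ and set $\bar x=x^{\hat k}$. Compute an estimate $\hat q$ of $\nabla\Gamma(\bar x)$ from (2.1)–(2.2), with $\eta=1$ and three fresh batches of size $J$.
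3. With $\bar g(x)=g(\bar x)+\nabla g(\bar x)(x-\bar x)$, output
$$x^+=\operatorname*{argmin}_{x\in X}\big\{\langle\hat q,x\rangle+\Lambda(x)+\pi(\bar g(x))+\lambda\|x-\bar x\|^2\big\},\qquad z^+=\nabla\pi(\bar g(x^+)).$$

Step 3 is a single strongly convex problem and needs no further samples or evaluations.

**Assumption 4.1.** *Assumption 2.1 holds, and $F(\cdot;\xi)$ and $H(\cdot;\phi)$ are almost surely continuously differentiable. Along the original STEP run with the chosen parameters, Assumption 2.2 holds, and (1.2) holds almost surely at $x^1,\dots,x^{K+1}$.*

Nothing is assumed about the iterates of Algorithm 4.1. Assumption 4.1 is in force for the rest of the section.

**LEMMA 4.1.** *Condition on the history up to $y^{k+1}$, and let $n^k=\overline\nabla\Gamma^k-\nabla h(x^k)^T\nabla f(y^{k+1})$. The expected number of trials in iteration $k$ is at most $2$. The accepted estimate satisfies $\|\mathbb E[n^k]\|\le C/\beta$ and $\mathbb E\|n^k\|^2\le C/\beta$.*

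*Proof.* In one trial let $\bar A$ and $\bar q$ be the two independent averages in (2.2). Each drawn sample has weight at most $2/P$. The error

$$\tilde n=(\bar A-\nabla h)^T\bar q+\nabla h^T(\bar q-\nabla f)$$

has mean zero. Conditioning on $\bar q$ gives

$$\mathbb E\|\tilde n\|^2\le\varsigma:=\frac2P\big(\sigma_{h,1}^2(L_{f,0}^2+\sigma_f^2)+L_{h,0}^2\sigma_f^2\big)\le\frac12 .$$

Rejection implies $\|\tilde n\|>1$. It therefore has probability at most $\varsigma$, and $\mathbb E[\|\tilde n\|\mathbf 1_{\rm reject}]\le\varsigma$. Conditional on acceptance, both the norm of the mean and the second moment of $\tilde n$ are at most $2\varsigma$. □

**LEMMA 4.2.** *There are constants $M,C$ and $q\in(0,1)$, and a deterministic index $k_0=\mathcal O(\log\beta)$, such that Algorithm 4.1 almost surely satisfies*

$$\omega_k:=\beta\|[g(x^k)]_+\|\le\max\big(M,\ q^k\beta\sqrt mG\big)\qquad(k\le K'), \tag{4.1}$$

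$$\|x^k-x^0\|\le C\quad(k\le k_0),\qquad\Lambda(x^{k_0})\le\Lambda(x^0)+C. \tag{4.2}$$

*Moreover $\omega_k\le M$ for $k\ge k_0$, and $\|z^k\|\le C/\beta$ for all $k$.*

*Proof.* We first prove (4.1)–(4.2) for the original STEP run, on the event that $\|\overline\nabla\Gamma^k\|<B+1$ for all $k<K'$. Let $I(x)=\frac\beta2\|[g(x)]_+\|^2$. If $[g_i(x')]_+\le G$ for all $i$, the Lipschitz bounds on $g_i$ and $\nabla g_i$ give

$$\|\nabla I(x)-\nabla I(x')\|\le L_\beta\|x-x'\|\quad\text{for all }x. \tag{4.3}$$

By (2.4), $0\le z_i^k\le2G\rho$. With $s=x^{k+1}-x^k$, the optimality condition of (2.3) therefore reads

$$-s/\alpha-\nabla I(x^k)-e\in\mathcal N_X(x^{k+1}),\qquad\|e\|\le C_1:=B+1+2mG\rho L_{g,0}+G_\Lambda .$$

Testing it against $-s$ gives $\langle\nabla I(x^k)+e,s\rangle\le-\|s\|^2/\alpha$. Using (4.3), $\alpha L_\beta\le1/2$, and NSC at $x^{k+1}$, we obtain

$$I(x^{k+1})\le I(x^k)-\frac{3\|s\|^2}{4\alpha}+C_1\|s\|,\qquad \nu\omega_{k+1}\le\frac{3\|s\|}{2\alpha}+C_1 .$$

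Let $M=4C_1/\nu$ and suppose $\omega_{k+1}>M$. The second inequality gives $\|s\|>2\alpha C_1$, and hence $\nu\omega_{k+1}\le2\|s\|/\alpha$. The first then shows that $I$ decreases by at least $\|s\|^2/(4\alpha)$. Since $I(x^k)=\omega_k^2/(2\beta)$,

$$\omega_k^2\ge(1+\alpha\beta\nu^2/8)\,\omega_{k+1}^2 .$$

As $\alpha\beta\ge c$ and $\omega_0\le\beta\sqrt mG$, this proves (4.1).

Let $k_0$ be the least $k$ with $q^k\beta\sqrt mG\le M$. The bound $\|s\|\le\alpha(\sqrt mL_{g,0}\omega_k+C_1)$ shows that the first $k_0$ steps have total length at most $C\alpha(k_0+\beta)\le C$. Also $\Lambda(x^{k_0})-\Lambda(x^0)\le G_\Lambda\|x^{k_0}-x^0\|$ by convexity. This proves (4.2).

We now transfer these bounds to Algorithm 4.1. Regard each sampled map $H$, $\nabla H$ or $\nabla F$ as a random continuous function, with the topology of locally uniform convergence. These function spaces are separable and metrizable. Hence each sample almost surely lies in the support of its law, and the support of a product law is the product of the supports.

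The iterates and estimates of the first $K'$ iterations depend continuously on the finite list of sampled maps. Consider the set of lists for which all $\|\overline\nabla\Gamma^k\|<B+1$ and (4.1) or (4.2) fails. This set is open, and we have shown that it is null for the original run. It is therefore disjoint from the product of the supports.

Algorithm 4.1 applies the same recursion to a list with repeated entries. Almost surely all these entries lie in the supports, and $\|\overline\nabla\Gamma^k\|\le B$ by construction. So (4.1)–(4.2) hold for it. Finally, (2.4) and (4.1) give

$$z_i^k\le\frac\rho K\sum_{j=1}^k\frac{\omega_j}\beta\le\frac C\beta .\qquad\square$$

Let $S=\Gamma+\pi\circ g$, $\Phi=S+\Lambda$ and $\ell=L_\Gamma+mML_{g,1}$. Since $\pi$ is convex with partial derivatives in $[0,M]$,

$$S(x')\ge S(x)+\langle\nabla S(x),x'-x\rangle-\tfrac\ell2\|x'-x\|^2\quad\text{for all }x,x'. \tag{4.4}$$

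We measure progress by an envelope that includes the tracking variable:

$$V_k=\min_{x\in X}\Big\{\Phi(x)+\frac\lambda2\|x-x^k\|^2+\|h(x)-y^k\|^2\Big\}.$$

The minimum is attained because $\Phi$ is continuous and bounded below on $X$. Let $\hat x^k$ be a measurably chosen minimizer, and put $D_k=\|\hat x^k-x^k\|$ and $Y_k=\|h(\hat x^k)-y^k\|$.

**LEMMA 4.3.** *For a sufficiently large constant $\lambda\ge\ell+6L_{h,0}^2+3$, we have $\mathbb E[D_{\hat k}^2+Y_{\hat k}^2]\le C\beta^{-2}$.*

*Proof.* Let $k_0\le k<K'$. We drop the index $k$ from $\hat x,D,Y$, and write $\mathbb E_k$ for expectation given the history up to $(x^k,y^k,z^k)$. Until $\lambda$ is fixed, $C$ does not depend on it.

By Lemma 4.2, $\pi\circ g$ and $I$ have the same values and gradients at $x^k$ and at $x^{k+1}$. Write the linear coefficient in (2.3) as $\nabla S(x^k)+e^k$. The error $e^k$ consists of $n^k$, a tracking error of norm at most $L_f\|y^{k+1}-h(x^k)\|$, and a dual term of norm at most $C/\beta$. From (2.1),

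$$\mathbb E_k\|y^{k+1}-h(x^k)\|^2\le\|y^k-h(x^k)\|^2+C\beta^{-3},\qquad\|y^k-h(x^k)\|\le Y+L_{h,0}D .$$

Together with Lemma 4.1 this gives

$$\|\mathbb E_k[e^k]\|\le L_f(Y+L_{h,0}D)+C/\beta,\qquad\mathbb E_k\|e^k\|^2\le C(Y^2+D^2)+C/\beta. \tag{4.5}$$

Let $s=x^{k+1}-x^k$. Since $M/\beta\le G$, (4.3) and (2.5) yield

$$S(x^{k+1})\le S(x^k)+\langle\nabla S(x^k),s\rangle+\frac{\|s\|^2}{4\alpha}.$$

Combine this with the strong convexity of (2.3), with (4.4), and with $-\langle e^k,s\rangle\le\alpha\|e^k\|^2+\|s\|^2/(4\alpha)$. The result is

$$\Phi(x^{k+1})+\frac{\|\hat x-x^{k+1}\|^2}{2\alpha}\le\Phi(\hat x)+\Big(\frac1{2\alpha}+\frac\ell2\Big)D^2+\langle e^k,\hat x-x^k\rangle+\alpha\|e^k\|^2 .$$

Set $U_k=V_k+\lambda\alpha\Phi(x^k)$. Using $\hat x$ as a trial point in $V_{k+1}$, we find

$$U_{k+1}-U_k\le\|h(\hat x)-y^{k+1}\|^2-Y^2+\lambda\alpha\Big[\Phi(\hat x)-\Phi(x^k)+\frac\ell2D^2+\langle e^k,\hat x-x^k\rangle+\alpha\|e^k\|^2\Big].$$

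By (2.1) and convexity of the squared norm,

$$\mathbb E_k\|h(\hat x)-y^{k+1}\|^2\le(1-\eta)Y^2+\eta L_{h,0}^2D^2+\eta^2\sigma_{h,0}^2/P .$$

Using $x^k$ as a trial point in $V_k$ gives

$$\Phi(\hat x)-\Phi(x^k)\le-\frac\lambda2D^2+2L_{h,0}YD+L_{h,0}^2D^2 .$$

Substituting these two bounds, (4.5) and $\eta=\theta\alpha$, we obtain

$$\frac{\mathbb E_k[U_{k+1}]-U_k}\alpha\le-\theta Y^2+(2L_{h,0}+L_f)\lambda DY-\frac{\lambda^2D^2}2+C\lambda\big(D^2+\alpha Y^2+\beta^{-2}\big).$$

Now $(2L_{h,0}+L_f)^2\le8L_{h,0}^2+2L_f^2\le3\theta/2$. The cross term is therefore at most $\frac67\theta Y^2+\frac7{16}\lambda^2D^2$. Fix $\lambda$ with $C\lambda\le\lambda^2/32$, and then take $\beta$ so large that $C\lambda\alpha\le\theta/14$. This leaves

$$\mathbb E_k[U_{k+1}]-U_k\le-c\alpha(D_k^2+Y_k^2)+C\alpha\beta^{-2}. \tag{4.6}$$

By Lemma 4.2, $\Phi(x^{k_0})-\inf_X\Phi\le C$. The vector $y^{k_0}$ is a convex combination of $y^0$ and batch means taken within distance $C$ of $x^0$, so $\mathbb E\|h(x^{k_0})-y^{k_0}\|^2\le C$. Since $U_{K'}\ge(1+\lambda\alpha)\inf_X\Phi$, it follows that $\mathbb E[U_{k_0}-U_{K'}]\le C$.

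Sum (4.6) over $k_0\le k<K'$. The claim follows from $k_0\le\lfloor K'/2\rfloor$ and $\alpha K'\ge c\beta^2$. □

**THEOREM 4.1. (Iteration and sample complexities)** *Let Assumption 4.1 hold for either schedule and any $x^0\in X$, with $\beta$ sufficiently large. The output of Algorithm 4.1 satisfies $\mathbb E[r_i]\le C/\beta$ for $i=1,2,3$. With $\beta$ of order $1/\epsilon$, it is $\epsilon$-stationary after $\mathcal O(\epsilon^{-3})$ iterations and constraint evaluations, and the expected number of stochastic oracle calls is $\mathcal O(\epsilon^{-4})$.*

*Proof.* Write $\hat x,D,Y$ for the quantities at index $\hat k$. Put $\Delta=\|x^+-\bar x\|$ and $e=\|\hat q-\nabla\Gamma(\bar x)\|$. The variance computation in Lemma 4.1 and the Lipschitz continuity of $\nabla f$ give $\mathbb E[e^2]\le C/J\le C\beta^{-2}$.

The model $\Gamma(\bar x)+\langle\hat q,x-\bar x\rangle+\Lambda(x)+\pi(\bar g(x))$ differs from $\Phi(x)$ by at most $e\|x-\bar x\|+\frac\ell2\|x-\bar x\|^2$. The minimality of $x^+$ and of $\hat x$ therefore gives

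$$\Phi(x^+)+(\lambda-\tfrac\ell2)\Delta^2-e\Delta\le\Phi(\hat x)+(\lambda+\tfrac\ell2)D^2+eD,$$

$$\Phi(\hat x)\le\Phi(x^+)+\tfrac\lambda2\Delta^2+(Y+L_{h,0}D+L_{h,0}\Delta)^2 .$$

Adding them and using $\lambda\ge\ell+6L_{h,0}^2+3$ yields $\Delta^2\le C(D^2+Y^2+e^2)$. By Lemma 4.3, $\mathbb E[\Delta]\le C/\beta$.

The optimality condition for $x^+$ is

$$\mathbf 0\in\hat q+\nabla g(\bar x)^Tz^++2\lambda(x^+-\bar x)+\partial\Lambda(x^+)+\mathcal N_X(x^+).$$

Since $z^+\in[0,M]^m$, it gives $r_1\le e+(\ell+2\lambda)\Delta$. Lemma 4.2 gives $r_2\le M/\beta+\sqrt mL_{g,0}\Delta$. If $z_i^+>0$, then $\bar g_i(x^+)>0$, so $-L_{g,0}\Delta\le g_i(\bar x)\le M/\beta$. Hence

$$r_3\le\sqrt mM\,(M/\beta+2L_{g,0}\Delta).$$

Taking expectations proves the residual bounds.

A repeated sample is evaluated only once. By Lemma 4.1, the expected number of stochastic oracle calls is at most $5PK'+3J=\mathcal O(\beta^4)$. □

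## 5 Conclusion

With nonsingularity assumed only along the iterates of STEP, and within the evaluation budget of Section 3, the order $\epsilon^{-3}$ for evaluation points cannot be improved. The sample complexity depends on how the assumption is read. From a feasible start it is $\Theta(\epsilon^{-5})$ as soon as an arbitrarily unlikely exception is allowed. If no exception is allowed and the samples are $C^1$, it is $\mathcal O(\epsilon^{-4})$ from any start. This last order is optimal for unconstrained smooth problems [2], although we have not reproved that lower bound under the global Lipschitz conditions of Assumption 2.1. The results also show that complexity bounds proved under hypotheses on the iterates of different methods need not be comparable.
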